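\documentclass[12pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Revealed Feasibility:\\ Aggregate Choice under Aspiration-Weighted Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an influencer's audience whose feasible sets are unobserved. Each consumer follows the Aspiration-Weighted Luce Model of Ye (2026), with her own menu, susceptibility and idiosyncratic choice distribution. These may be arbitrarily dependent, and the analyst sees only how aggregate shares respond to exogenous changes in exposure. When a known good is feasible for nobody, three axioms characterize the continuous aggregate rules that such audiences generate. Whenever each consumer lacks at least one good, shares on any open set of exposures identify the joint distribution of menus, idiosyncratic choices and, for consumers with more than one option, susceptibility. Two further results assume a good feasible for nobody and a known family of possible menus, and depend on the family's interpolation degree $D$. First, menus remain identified under arbitrary distributions of search length, provided everyone is willing to make $D$ attempts, and no smaller number suffices. Second, if $D\ge1$, susceptibility is at least a known $a\in(0,1)$, and the analyst chooses exposures, the minimax error for the menu distribution from $n$ choices has exact order $(\log n)^{D-1}n^{-\arcsin(\sqrt a)/\pi}$.
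\end{abstract}

\section{Introduction}

What does an audience's response to an influencer reveal about what its members can afford? A platform knows which products were shown and which were bought, but it does not know the buyers' budgets, or what is stocked where they live. A follower who rarely buys a featured good may dislike it, may pay little attention to the influencer, or may be unable to buy it. These explanations have different implications for a subsidy or a decision to widen distribution. Market shares mix them in unknown proportions.

Ye (2026) proposes the Aspiration-Weighted Luce Model (AWLM), in which a consumer mixes her own choice distribution with the influencer's and conditions the mixture on her feasible set. Ye characterizes the model and identifies its parameters for a consumer whose feasible set is known. We consider a population in which feasible sets are unknown, and in which menus, tastes and susceptibility vary with arbitrary dependence. Each consumer is observed once. The only source of variation is the influencer's feed, which we assume leaves the population unchanged.

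The renormalization in the AWLM makes this variation informative. A post about $y$ takes sales from $x$ only among consumers who can buy $y$. Posts about $y$ and $y'$ interact only among consumers who can buy both, and so on at every order. Interactions in aggregate demand therefore carry information about joint feasibility. The difficulty is that each interaction weights consumers by their unknown susceptibility.

We prove four results. Theorem~\ref{thm:char} is an analogue of Falmagne's characterization of random utility, with variation in the feed replacing variation in menus. Suppose a known good is feasible for nobody. Then a continuous aggregate rule comes from an AWLM population if and only if it satisfies a system of Block--Marschak type inequalities and two identities. Theorem~\ref{thm:id} shows that the joint distribution of menus, idiosyncratic choices and susceptibility is point identified, apart from the susceptibility of consumers with only one option. It needs only that each consumer lacks some good, and it uses shares on an arbitrarily small open set of exposures.

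The other two results again assume a good that is feasible for nobody, and fix a known family of possible menus, which may be all of them. Theorem~\ref{thm:search} asks how much of the identification is due to functional form. We let each consumer inspect an arbitrary number of posts before giving up, and find an exact threshold $D$. Menus are identified if everyone is willing to inspect $D$ posts, and need not be with fewer. With $m$ attainable goods and unrestricted menus, $D=m-1$. If menus arise from $r$ resource constraints with known costs, then $D\le r$, however many goods there are. Theorem~\ref{thm:rate} returns to the AWLM and gives the minimax rate for estimating the menu distribution, when $D\ge1$, the analyst chooses exposures, and susceptibility has a known positive lower bound. That bound determines the power of the sample size, and $D$ determines the logarithmic factor.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:char} contains the axioms. Section~\ref{sec:id} treats identification and estimation, with proofs in the appendix.

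\section{Related Literature}\label{sec:lit}

\paragraph{Stochastic Choice and Social Influence}
The individual choice rule and its sampling interpretation are due to Ye (2026), building on the mixture model of Chambers, Cuhadaroglu and Masatlioglu (2023). Our first axiom parallels the inequalities of Block and Marschak (1960) and Falmagne (1978). The searchers of Section~\ref{sec:search} resemble the satisficers of Aguiar, Boccardi and Dean (2016), except that the feed governs the order of search.

\paragraph{Unobserved Choice Sets}
The problem goes back at least to Manski (1977). Point identification has been obtained from structured models of consideration (Abaluck and Adams-Prassl, 2021), from shifters of the constraints (Agarwal and Somaini, 2026), and from repeated choices (Aguiar and Kashaev, 2025). Dardanoni et al.\ (2020) and Kops et al.\ (2026) recover distributions over finitely many types from aggregate shares. When choice sets and preferences are arbitrarily dependent, Barseghyan et al.\ (2021) obtain partial identification. Allen (2024) shows that bounded variation in utility indices generally leaves consideration probabilities unidentified in additive random utility models. We also allow arbitrary dependence and use bounded variation. What we assume instead is that exposure acts through sampling from the feed. As in Fox et al.\ (2012), analyticity lets local variation suffice.

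\paragraph{Transforms and Extrapolation}
Representing homogeneous completely monotone functions as mixtures of reciprocals of linear forms is an idea of Henkin and Shananin (1990). Differencing to separate ridge functions is classical (Pinkus, 2015), as is the bound on interpolation degree by VC dimension (Smolensky, 1997). Power laws for noisy analytic continuation are well known (Trefethen, 2020). In particular, Brown and Grabovsky (2024) find an arcsine exponent for deterministic extrapolation of completely monotone functions. Our passage from a modulus of continuity to a linear estimator follows Donoho and Liu (1991) and Polyanskiy, Suresh and Wu (2017), who also use complex-analytic bounds. Theorem~\ref{thm:rate} adapts these methods to a multivariate problem in which components are observed only up to polynomials. This is the source of its logarithmic factor.

\section{The Model}\label{sec:model}

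Let $\X$ be a finite set of at least three goods. An \emph{exposure} is a distribution $q\in\Delta(\X)$, and $q_S=\sum_{y\in S}q(y)$. We write $\delta_x$ for the unit mass at $x$.

\subsection{Heterogeneous followers}

A \emph{type} $(S,\alpha,p_0)$ consists of a nonempty menu $S\subsetneq\X$, a susceptibility $\alpha\in(0,1)$, and an idiosyncratic distribution $p_0\in\Delta(S)$. As in Ye's per-menu representation, $p_0$ is arbitrary. With $\kappa=(1-\alpha)/\alpha$, this type chooses $x\in S$ with probability
\begin{equation}\label{eq:awlm}
p(x;q)=\frac{(1-\alpha)p_0(x)+\alpha q(x)}{(1-\alpha)+\alpha q_S}
=\frac{\kappa p_0(x)+q(x)}{\kappa+q_S},
\end{equation}
and never chooses outside $S$.

\begin{definition}[AWLM population]
An \emph{AWLM population} is a Borel probability measure $\mu$ on types. Its \emph{aggregate rule} is $P_\mu(x;q)=\int p(x;q)\,d\mu$.
\end{definition}

The measure $\mu$ does not depend on $q$, as would be the case under random assignment of feeds. We write $x_0$ for the consumer's \emph{idiosyncratic choice}, a draw from $p_0$.

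A population is \emph{anchored} if a designated good $z$ lies in nobody's menu. This good may be a luxury beyond the whole audience, or content that features nothing for sale. For anchored populations we write $Y=\X\setminus\{z\}$ and $m=|Y|\ge2$. Every theorem except Theorem~\ref{thm:id} concerns anchored populations.

\subsection{Microfoundation: search with arbitrary patience}\label{sec:search}

A \emph{searcher} is a triple $(S,N,x_0)$ with $x_0\in S$ and \emph{patience} $N\in\{0,1,2,\dots\}$. She inspects up to $N$ independent draws from $q$ and takes the first feasible one. If there is none, she takes $x_0$. For a function $g$ on $[0,1]$, put
\begin{equation}\label{eq:Gamma}
\Gamma_{S,x}[g](y;q)=\one\{y=x\}\,g(q_S)+\one\{y\in S\}\,q(y)\,\frac{g(0)-g(q_S)}{q_S},
\end{equation}
where the last term is zero if $q_S=0$. The searcher's choice rule is $\Gamma_{S,x_0}[g]$ with $g(t)=(1-t)^N$.

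If $\Pr(N=k)=(1-\alpha)\alpha^k$, then $\E(1-t)^N=\kappa/(\kappa+t)$. Drawing $x_0$ independently from $p_0$ then gives \eqref{eq:awlm}. So every AWLM population is a population of searchers, with patience a mixture of geometric distributions. Ye's one-shot fallback rule is the case $N\le1$.

\section{Characterization}\label{sec:char}

Fix $z$ and a continuous rule $P:\Delta(\X)\to\Delta(Y)$. The first two axioms concern a good that the influencer does not feature. The third concerns the effect of featuring it.

A \emph{feed} is a nonzero vector $\xi\in\R_+^{\X}$ of numbers of posts, with total $|\xi|$. For $x\in Y$ and feeds with $\xi_x=0$, define the share of $x$ per post,
\[
V_x(\xi)=\frac{P(x;\xi/|\xi|)}{|\xi|}.
\]
Let $T_y$ add one post about $y$, so that $T_yV_x(\xi)=V_x(\xi+\delta_y)$.

\begin{axiom}[Crowding Out]\label{ax:1}
For all $x\in Y$, all $k,r\ge0$, and all $y_1,\dots,y_r\in Y\setminus\{x\}$, not necessarily distinct,
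\[
(1-T_z)^k\prod_{i=1}^r(T_z-T_{y_i})\,V_x\ \ge\ 0 .
\]
\end{axiom}

With $k=0$ and $r=1$, showing a rival good in place of the unattainable one cannot help $x$. With $r=2$, one such replacement does less harm when another has already been made. The higher orders alternate as in the Block--Marschak inequalities.

\begin{axiom}[Cyclic Balance]\label{ax:2}
For all distinct $x,y,y'\in Y$,
\[
(T_z-T_y)(T_y-T_{y'})(T_{y'}-T_z)\,V_x=0 .
\]
\end{axiom}

This identity compares the share of $x$ across six feeds of equal size. Among any three goods, two are both feasible or both infeasible for a given consumer, and her demand for $x$ treats those two alike.

For distinct $x,y\in Y$ and $q(x)>0$, define the \emph{leverage} of $x$ against $y$ by
\[
\lambda_{xy}(q)=\frac{P(x;q)-P\bigl(x;\,q+q(x)(\delta_y-\delta_x)\bigr)}{q(x)} .
\]
It is the share that $x$ loses, per unit of exposure, when all its exposure goes to $y$.

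\begin{axiom}[Reciprocal Leverage]\label{ax:3}
For all distinct $x,y\in Y$, all $q$ with $q(x),q(y)>0$, and all $0<h\le q(z)$,
\[
\lambda_{xy}\bigl(q+h(\delta_y-\delta_z)\bigr)-\lambda_{xy}(q)
=\lambda_{yx}\bigl(q+h(\delta_x-\delta_z)\bigr)-\lambda_{yx}(q).
\]
\end{axiom}

Both sides measure the response of the same consumers, namely those who can buy both goods.

\begin{theorem}[Aggregate Characterization]\label{thm:char}
A continuous rule $P:\Delta(\X)\to\Delta(Y)$ is the aggregate rule of an anchored AWLM population if and only if it satisfies Axioms~\ref{ax:1}--\ref{ax:3}.
\end{theorem}

We use Bernstein's theorem in several variables (Choquet, 1969; Berg, Christensen and Ressel, 1984, Chapter~4). A continuous $f$ on $(0,\infty)^k$ equals $\int_{[0,\infty)^k}e^{-\ell\cdot\xi}\,d\sigma(\ell)$ for a positive measure $\sigma$ if and only if $\prod_{i=1}^r(1-\tau_i)f\ge0$ for all $r\ge0$ and all translations $\tau_i$ by nonnegative vectors. We also use that a signed measure is determined by its absolutely convergent Laplace transform.

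\begin{proof}
\textbf{($\Rightarrow$)} The axioms are preserved by mixing, so consider one type. For $y\ne x$ let $\ell_y=1+\kappa^{-1}\one\{y\in S\}$. By \eqref{eq:awlm},
\begin{equation}\label{eq:laplace}
V_x(\xi)=\frac{p_0(x)}{\ell\cdot\xi}=p_0(x)\int_0^\infty e^{-s\ell\cdot\xi}\,ds .
\end{equation}
The operator $T_y$ multiplies the integrand by $e^{-s\ell_y}$. Axiom~\ref{ax:1} holds because $\ell_y\ge\ell_z=1$. Axiom~\ref{ax:2} holds because $\ell$ takes at most two values.

If $x,y\in S$, then $\lambda_{xy}=\lambda_{yx}=1/(\kappa+q_S)$, and the two sides of Axiom~\ref{ax:3} agree. If $y\notin S$, the left side vanishes because moving exposure from $z$ to $y$ changes nothing, and the right side vanishes because $y$ is never chosen. The case $x\notin S$ is symmetric.

\medskip
\textbf{($\Leftarrow$)} Fix $x\in Y$. In Steps 1--3, coordinates range over $\X\setminus\{x\}$.

\medskip
\noindent\emph{Step 1: A Laplace representation.}
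Since $1-T_y=(1-T_z)+(T_z-T_y)$, Axiom~\ref{ax:1} shows that any product of operators $1-T_{y'}$ gives a nonnegative function when applied to $V_x$, or to $(T_z-T_y)V_x$. As $V_x$ is homogeneous of degree $-1$, the statement for $V_x$ remains true with any common step $h>0$ in place of one post. The identity $1-\tau\tau'=(1-\tau)+\tau(1-\tau')$ extends it to translations by nonnegative vectors with coordinates in $h\mathbb Z$. Continuity extends it to all nonnegative translations. Hence $V_x(\xi)=\int e^{-\ell\cdot\xi}\,d\sigma(\ell)$ on the open orthant, for a positive measure $\sigma$.

\medskip
\noindent\emph{Step 2: The support of $\sigma$.}
Fix $y\in Y\setminus\{x\}$ and consider the finite signed measure $(e^{-\ell_z}-e^{-\ell_y})e^{-\ell\cdot\one}\sigma$. By Step 1 it assigns a nonnegative integral to every product
\[
\prod_{y'}e^{-i_{y'}\ell_{y'}}(1-e^{-\ell_{y'}})^{j_{y'}}
\]
with nonnegative integer exponents. By Bernstein polynomial approximation in the variables $e^{-\ell_{y'}}\in[0,1]$, it is a positive measure. Thus $\ell_y\ge\ell_z$ almost everywhere.

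By Axiom~\ref{ax:2} and uniqueness of Laplace transforms, for distinct $y,y'\in Y\setminus\{x\}$, two of $\ell_z,\ell_y,\ell_{y'}$ coincide almost everywhere. So all coordinates that exceed $\ell_z$ are equal.

\medskip
\noindent\emph{Step 3: Constructing the types.}
Homogeneity and uniqueness give $\sigma(cB)=c\,\sigma(B)$ for all $c>0$ and Borel sets $B$. Letting $\xi\downarrow\delta_z$ gives $\int e^{-\ell_z}d\sigma=P(x;\delta_z)$. The cone $\{\ell_z=0\}$ therefore has finite measure, and so by scaling it has measure zero.

Let $\nu_x$ be the image under $\ell\mapsto\ell/\ell_z$ of the restriction of $\sigma$ to $\{0<\ell_z\le1\}$. By scaling, $\sigma$ is the image of $ds\otimes\nu_x$ under $(s,\ell)\mapsto s\ell$. Hence $\nu_x$ has mass $P(x;\delta_z)$, and
\[
V_x(\xi)=\int\frac{d\nu_x(\ell)}{\ell\cdot\xi}.
\]
By continuity this holds for every feed with $\xi_x=0$.

Assign to $\ell$ the type with $S=\{x\}\cup\{y:\ell_y>1\}$, $p_0=\delta_x$ and $\kappa^{-1}=\max_y\ell_y-1$, taking $\kappa=1$ if $S=\{x\}$. Let $\mu$ be the sum over $x\in Y$ of the images of the $\nu_x$. Its mass is $\sum_xP(x;\delta_z)=1$, so it is an anchored population. By Step 2 and \eqref{eq:laplace}, $P_\mu(x;q)=P(x;q)$ whenever $q(x)=0$.

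\medskip
\noindent\emph{Step 4: Featured goods.}
Let $R_x(q)=P(x;q)-P_\mu(x;q)$. These functions are continuous, sum to zero, and satisfy Axiom~\ref{ax:3}, which is linear. Also $R_x=0$ when $q(x)=0$. So the leverage of $x$ against any $y$, computed from $R$, is $\varphi_x=R_x/q(x)$.

Use $(q(y))_{y\in Y}$ as coordinates on the interior of the simplex, with $\delta_z$ as the origin. Dividing Axiom~\ref{ax:3} by $h$ and letting $h\downarrow0$ gives $\partial_y\varphi_x=\partial_x\varphi_y$ in the sense of distributions. Differentiating $\sum_xq(x)\varphi_x=0$ with respect to $q(y)$ then gives $\varphi_y+\sum_xq(x)\partial_x\varphi_y=0$. Multiplying by $q(y)$ yields
\[
\sum_{x\in Y}q(x)\,\partial_xR_y=0 .
\]
Thus the continuous function $R_y$ is constant along rays from the origin. Since $R_y(\delta_z)=0$, it vanishes on the interior, and by continuity everywhere. Hence $P=P_\mu$.
\end{proof}

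\section{Identification}\label{sec:id}

\subsection{Unrestricted menus}

Because \eqref{eq:awlm} is linear in $p_0$, aggregate shares depend on a population only through the distribution of $(S,\alpha,x_0)$. They also cannot reveal the susceptibility of a consumer with one option. Nothing else is lost.

\begin{theorem}[Identification of the population]\label{thm:id}
Two AWLM populations, anchored or not, have the same aggregate rule on a nonempty open subset of $\Delta(\X)$ if and only if they induce the same distribution of $(S,\alpha,x_0)$, with $\alpha$ disregarded when $|S|=1$.
\end{theorem}

In particular, the data determine the share of consumers with each menu. Within each menu of two or more goods, they determine the distribution of susceptibility and the mean of $p_0$ at each level of susceptibility. The requirement $S\ne\X$ matters: an unconstrained consumer's rule is affine in $q$, so only the mean susceptibility of such consumers would affect shares.

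\subsection{How much search is needed}

We now drop geometric patience. Let $\F$ be a known nonempty family of nonempty subsets of $Y$ that contains every menu in the population. Write $\F_x=\{S\in\F:x\in S\}$.

\begin{definition}[Interpolation degree]
The \emph{degree} $D$ of $\F$ is the least nonnegative integer such that, for every $x\in Y$, every real function on $\F_x$ is a linear combination of the functions $S\mapsto\one\{A\subseteq S\}$ with $A\subseteq Y\setminus\{x\}$ and $|A|\le D$.
\end{definition}

\begin{example}[Computing the degree]
If $\F$ contains all nonempty subsets of $Y$, the $2^{m-1}$ functions $\one\{A\subseteq S\}$ form a basis on $\F_x$, so $D=m-1$.

Suppose each good has known costs in $r$ resources, and a menu consists of the goods that fit within a consumer's $r$ budgets. Then $A\subseteq S$ if and only if $S$ contains, for each resource, a most costly good of $A$. Hence $D\le r$. For ordinary budget sets, $D\le1$.

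Always $D\le\log_2|\F|$. Indeed, if $2^{|A|}>|\F|$, some $B\subseteq A$ is not of the form $S\cap A$. Expanding the identity $\one\{S\cap A=B\}=0$ expresses $\one\{A\subseteq S\}$ through smaller sets.
\end{example}

\begin{theorem}[The search threshold]\label{thm:search}
Let $\F$ have degree $D$. Consider populations of searchers with menus in $\F$ and an otherwise arbitrary joint distribution of $(S,N,x_0)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The aggregate rule determines $\Pr(S=S_0,\,x_0=x,\,N=k)$ whenever $|S_0|\ge2$ and $k>D$.
\item Among populations with $N\ge D$ almost surely, it determines the distribution of $(S,N,x_0)$, with $N$ disregarded when $|S|=1$.
\item For each integer $0\le k<D$, there are two populations with $N\equiv k$ that have the same aggregate rule and no menu in common.
\end{enumerate}
\end{theorem}

Part (i) separates what is nonparametric in Theorem~\ref{thm:id} from what is not. The menus of patient searchers are revealed without any distributional assumption. Geometric patience is needed only to extrapolate from them to those who stop early.

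\begin{example}[One attempt is not enough]
Let $Y=\{1,2,3\}$, and let $x_0$ be uniform on the menu. In one population the three two-good menus are equally likely. In another, each singleton has probability $1/6$ and $Y$ has probability $1/2$. With $N\equiv1$, both generate
\[
P(x;q)=\tfrac13+\tfrac12q(x)-\tfrac16q_Y .
\]
Under the AWLM with $\alpha=1/2$ they differ. At $q=(\delta_1+\delta_2)/2$, good $3$ has share $2/9$ in the first population and $1/4$ in the second.
\end{example}

\subsection{Noisy shares: the minimax rate}

Suppose $n$ consumers are drawn independently from an AWLM population $\mu$, and each makes one choice. The analyst selects each consumer's exposure, possibly at random and as a function of earlier observations.

Some lower bound on susceptibility is needed for uniform guarantees. A consumer with menu $\{x,y\}$, $p_0=\delta_x$ and $\alpha$ near zero is nearly indistinguishable from one with menu $\{x\}$. For $a\in(0,1)$, let $\mathcal M(\F,a)$ be the set of AWLM populations with menus in $\F$ and $\alpha\ge a$. Let $\mu(S)$ be the share of consumers with menu $S$, and put
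\[
\mathcal R_n=\inf\ \sup_{\mu\in\mathcal M(\F,a)}\ \E\sum_{S\in\F}|\hat\mu(S)-\mu(S)|,
\qquad
\gamma=\frac{\arcsin\sqrt a}{\pi}.
\]
The infimum is over all designs and estimators, which may depend on $\F$ and $a$.

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $\F$ have degree $D\ge1$, and let $a\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $\F$ and $a$, such that for all $n\ge n_0$,
\[
c\,(\log n)^{D-1}n^{-\gamma}\ \le\ \mathcal R_n\ \le\ C\,(\log n)^{D-1}n^{-\gamma}.
\]
The upper bound is attained by a nonadaptive randomized design and a linear estimator. It also holds for the joint distribution of $(S,x_0)$.
\end{theorem}

For budget sets, the rate is $n^{-1/4}$ when $a=1/2$ and $n^{-1/6}$ when $a=1/4$. Allowing arbitrary menus multiplies the rate by $(\log n)^{m-2}$. The constants may grow with the number of goods, and the exponent is small when some consumers are barely susceptible.

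\section{Conclusion}

Under aspiration-weighted influence, the response of market shares to a feed reveals the audience's feasible sets, even when constraints, tastes and susceptibility are arbitrarily dependent. With a good that nobody can buy, the model's aggregate content is exactly three axioms. A single index of the possible menus then governs both the search needed for identification and the logarithmic cost of estimation.

Our results require exposure that leaves the population unchanged, and posts that are sampled independently. Feeds targeted on unobserved characteristics remain to be studied, as does a characterization without an unattainable good.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

The ``if'' direction follows from the linearity of \eqref{eq:awlm} in $p_0$.

For the converse, extend \eqref{eq:awlm} to complex $q$ whose coordinates have positive real parts. There,
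\[
|(1-\alpha)+\alpha q_S|\ge\min\{1,\min_y\re q(y)\},
\]
so the rules are holomorphic and locally bounded, uniformly over types. Aggregate rules are therefore real analytic on the interior of $\Delta(\X)$. They are continuous on $\Delta(\X)$ by dominated convergence. So agreement on an open set implies agreement everywhere.

Fix $x\in\X$ and define $V_x$ as in Section~\ref{sec:char}. Let $\nu_x$ be the distribution of $\ell=(1+\kappa^{-1}\one\{y\in S\})_{y\ne x}$ restricted to the event $x_0=x$. By \eqref{eq:laplace}, $V_x$ is the Laplace transform of the image $\sigma$ of $ds\otimes\nu_x$ under $(s,\ell)\mapsto s\ell$. So the data determine $\sigma$.

Since $x\in S\ne\X$, we have $\min_y\ell_y=1$ for $\nu_x$-almost every $\ell$. Therefore
\[
\nu_x(B)=\sigma\Bigl\{\ell:\ 0<\min_y\ell_y\le1,\ \ \ell/\min_y\ell_y\in B\Bigr\},
\]
and the data determine $\nu_x$. Finally, $S=\{x\}\cup\{y:\ell_y>1\}$, and $\kappa^{-1}=\max_y\ell_y-1$ when $|S|\ge2$. \qed

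\subsection{Two lemmas on search}

Let $\Delta_h^dg(t)=\sum_{i=0}^d(-1)^{d-i}\binom di g(t+ih)$. Call $(t,h)$ \emph{admissible} if $t\ge0$, $h>0$ and $t+dh\le1$. We use Whitney's (1957) theorem: for each $d\ge1$ there is a constant $W_d$ such that every continuous $g$ on $[0,1]$ is within uniform distance $W_d\sup|\Delta_h^dg(t)|$ of a polynomial of degree less than $d$. The supremum is over admissible pairs.

\begin{lemma}[Isolating joint feasibility]\label{lem:isolate}
Let $x\in Y$, let $A\subseteq Y\setminus\{x\}$ have $d\ge1$ elements, and fix $y_0\in A$. For admissible $(t,h)$ and $B\subseteq A$, let $q^B$ put mass $t$ on $y_0$, additional mass $h$ on each good of $B$, and the rest on $z$. For every anchored population of searchers,
\[
\sum_{B\subseteq A}(-1)^{d-|B|}P(x;q^B)=\Delta_h^dg_{x,A}(t),
\]
where
\[
g_{x,A}(t)=\E\bigl[\one\{x_0=x,\ A\subseteq S\}(1-t)^N\bigr].
\]
\end{lemma}

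\begin{proof}
Since $q^B(x)=0$, a searcher chooses $x$ with probability $\one\{x_0=x\}(1-q^B_S)^N$. If some $y\in A$ is not in $S$, her terms for $B\setminus\{y\}$ and $B\cup\{y\}$ cancel. If $A\subseteq S$, then $q^B_S=t+|B|h$.
\end{proof}

\begin{lemma}[Invisible perturbations]\label{lem:invisible}
Suppose $D\ge1$. There are $x\in Y$ and weights $(c_S)_{S\in\F_x}$, with $\sum c_S=0$ and $\sum|c_S|=1$, such that for every bounded $g$ on $[0,1]$, every polynomial $Q$ of degree less than $D$, and all $y$ and $q$,
\[
\Bigl|\sum_{S\in\F_x}c_S\,\Gamma_{S,x}[g](y;q)\Bigr|\le3\sup_{[0,1]}|g-Q| .
\]
\end{lemma}

\begin{proof}
By minimality of $D$, for some $x$ there is a nonzero vector $c$ on $\F_x$ that is orthogonal to all polynomials of degree less than $D$ in the indicators $\one\{y'\in S\}$. Normalize it. Orthogonality to constants gives $\sum c_S=0$.

The feasible share $q_S$ is linear in these indicators. So by \eqref{eq:Gamma}, $\Gamma_{S,x}[Q](y;q)$ is a polynomial of degree less than $D$ in them, and $\sum c_S\Gamma_{S,x}[Q]=0$. The bound follows because $\Gamma_{S,x}$ is linear and $|\Gamma_{S,x}[g-Q]|\le3\sup|g-Q|$.
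\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}

The function $g_{x,A}$ is continuous on $[0,1]$. By Lemma~\ref{lem:isolate} and Whitney's theorem, the data determine it up to a polynomial of degree less than $|A|$. It is a power series in $1-t$, so the data determine its coefficients
\begin{equation}\label{eq:coeff}
\Pr(x_0=x,\ A\subseteq S,\ N=k)\qquad\text{for all }k\ge|A|\ge1 .
\end{equation}

(i) Let $S_0\in\F_x$ and $y\in S_0\setminus\{x\}$. On $\F_x$, expand $\one\{S=S_0\}$ in the functions $\one\{A\subseteq S\}$ with $|A|\le D$, and multiply by $\one\{y\in S\}$. The left side is unchanged, and the right side now involves only sets with $1\le|A|\le D+1$. Apply \eqref{eq:coeff}.

(ii) Summing \eqref{eq:coeff} over $k\ge D$ gives $\Pr(x_0=x,\ A\subseteq S)$ for $1\le|A|\le D$. For $A=\emptyset$ this probability is $P(x;\delta_z)$. By the definition of $D$, these numbers determine the distribution of $(S,x_0)$. For $|S|\ge2$, part (i) gives the probabilities with $N>D$, and those with $N=D$ follow by subtraction.

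(iii) Take $x$ and $c$ from Lemma~\ref{lem:invisible}. Give every consumer $N=k$ and $x_0=x$. Draw menu $S$ with probability $2\max\{c_S,0\}$ in one population and $2\max\{-c_S,0\}$ in the other. The lemma with $g=Q=(1-t)^k$ shows that the aggregate rules coincide. \qed

\subsection{Extrapolation up to a polynomial}

Fix $a\in(0,1)$ and $d\ge1$, and put $\bar\kappa=(1-a)/a$. In this subsection, positive constants $c,C$ depend only on $a$ and $d$, and $\varepsilon>0$ is sufficiently small in terms of $a$ and $d$. For a signed measure $\eta$ on $(0,\bar\kappa]$ with total variation $\|\eta\|$, define
\[
g_\eta(t)=\int\frac{\kappa}{\kappa+t}\,d\eta(\kappa),
\qquad
\omega_d(\varepsilon)=\varepsilon^{2\gamma}\bigl(\log(1/\varepsilon)\bigr)^{d-1}.
\]
Note that $g_\eta$ is continuous on $[0,1]$ and that $g_\eta(0)$ is the total mass of $\eta$.

\begin{lemma}[Modulus of continuity]\label{lem:modulus}
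Consider pairs $(\eta,Q)$ such that $\|\eta\|\le1$, $Q$ is a polynomial of degree less than $d$, and $|g_\eta-Q|\le\varepsilon$ on $[0,1]$. Every such pair has $|g_\eta(0)|\le C\omega_d(\varepsilon)$, and some such pair has $|g_\eta(0)|\ge c\,\omega_d(\varepsilon)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Change of variables.}
Put $v=a+(1-a)/t$ and $s=(1-a)/\kappa-a$. Then $t\in(0,1]$ corresponds to $v\in[1,\infty)$, and $\kappa\in(0,\bar\kappa]$ corresponds to $s\in[0,\infty)$. Moreover,
\[
\frac{\kappa}{\kappa+t}=\frac{v-a}{v+s}.
\]

The map $v=\cosh^2w$ identifies holomorphic functions on $\Omega=\mathbb C\setminus(-\infty,0]$ with even holomorphic functions on the strip $|\im w|<\pi/2$. It sends the real axis onto $[1,\infty)$. Let $\phi=\arccos\sqrt a$, so that $1-2\phi/\pi=2\gamma$. Near $v=a$ there is a holomorphic inverse $w(v)$, with $w(a)=i\phi$ and $w'(a)=1/(i\sin2\phi)\ne0$.

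\medskip
\noindent\emph{Step 2: Upper bound.}
Let $\eta_\pm$ be the positive and negative parts of $\eta$, and let $f_\pm(v)=\int(v+s)^{-1}d\eta_\pm$. The function
\[
\Phi(v)=(v-a)^d\bigl(f_+(v)-f_-(v)\bigr)-(v-a)^{d-1}Q\Bigl(\frac{1-a}{v-a}\Bigr)
\]
is holomorphic on $\Omega$, since its last term is a polynomial. Its Taylor coefficient of order $d-1$ at $a$ is $-Q(0)$. For $v\ge1$ it equals $(v-a)^{d-1}(g_\eta-Q)(t)$. The coefficients of $Q$ are bounded by $C$, because $|Q|\le2$ on $[0,1]$. Hence $G(w)=e^{-w^2}\Phi(\cosh^2w)$ satisfies
\[
|G|\le C\varepsilon\ \text{ on }\R,
\qquad
|G|\le C(1+|f_+|)(1+|f_-|)\ \text{ on the strip}.
\]

Each $f_\pm$ either vanishes identically or maps $\Omega$ into $\Omega$. So the principal fourth root satisfies $|f_\pm|^{1/4}\le\sqrt2\,\re f_\pm^{1/4}$. Put $H=4\sqrt2\,\re(f_+^{1/4}+f_-^{1/4})$, a nonnegative harmonic function of $w$. Since $\log(1+r)\le4r^{1/4}$ for $r\ge0$, the subharmonic function $\log|G|-H$ is at most $\log C$ on the strip. It is at most $\log(C\varepsilon)$ on $\R$. The Phragm\'en--Lindel\"of principle on $0<\im w<\pi/2$ gives
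\[
|G(w)|\le Ce^{H(w)}\varepsilon^{\,1-2\im w/\pi}.
\]

Let $\Lambda=\log(1/\varepsilon)$. On the circle $|v-a|=1/\Lambda$ we have $|f_\pm|\le2/a$, so $H$ is bounded there. Also $w(v)=i\phi+O(1/\Lambda)$. Thus $|\Phi|\le C\varepsilon^{2\gamma}$ on this circle. Cauchy's estimate gives $|Q(0)|\le C\Lambda^{d-1}\varepsilon^{2\gamma}$, and $|g_\eta(0)|\le|Q(0)|+\varepsilon$.

\medskip
\noindent\emph{Step 3: Lower bound.}
Let $L=(2/\pi)\log(1/\varepsilon)$. The even function $e^{-w^2}\cos(Lw)$ defines a holomorphic function $F(v)$ on $\Omega$ that is real on the positive axis. It satisfies $|F|\le C\varepsilon^{-1}e^{-(\re w)^2}$ and extends continuously to each side of the cut. Let $F_k$ be its Taylor coefficients at $a$. Cauchy's formula on a keyhole contour gives
\[
\frac{F(v)}{(v-a)^d}=\sum_{k=0}^{d-1}\frac{F_k}{(v-a)^{d-k}}+\int_0^\infty\frac{j(s)}{v+s}\,ds,
\qquad
j(s)=-\frac{\im F(-s+i0)}{\pi(-s-a)^d}.
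\]
The large circle contributes nothing in the limit because $F$ is bounded. On the cut, $s=\sinh^2u$ with $u=|\re w|$, so
\[
\int_0^\infty|j(s)|\,ds\le C\varepsilon^{-1}\int_0^\infty e^{-u^2}\sinh2u\,du\le C\varepsilon^{-1}.
\]

Let $\eta$ be the image of $j(s)\,ds$ in the variable $\kappa$, and let $Q(t)=-\sum_{k<d}F_k\,(t/(1-a))^{d-1-k}$. Multiplying the formula by $v-a$ gives
\[
g_\eta(t)-Q(t)=\frac{F(v)}{(v-a)^{d-1}}\qquad(0<t\le1).
\]
Here $w$ is real, so the right side is bounded by $(1-a)^{1-d}$ and tends to zero as $t\downarrow0$. In particular $g_\eta(0)=Q(0)=-F_{d-1}$.

Write $2\cos(Lw)=e^{-iLw}+e^{iLw}$ and differentiate $d-1$ times at $v=a$. As $L\to\infty$,
\[
F_{d-1}=\frac{e^{\phi^2+L\phi}}{2\,(d-1)!}\bigl(-iLw'(a)\bigr)^{d-1}\bigl(1+O(1/L)\bigr).
\]
Thus $|g_\eta(0)|\ge cL^{d-1}\varepsilon^{-2\phi/\pi}$. Multiplying $\eta$ and $Q$ by $\varepsilon/C$, for a large enough $C$, gives the required pair.
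\end{proof}

For admissible $(t,h)$, let $\psi_{t,h}(\kappa)$ be the result of applying $\Delta_h^d$ to $t\mapsto\kappa/(\kappa+t)$. Explicitly,
\[
\psi_{t,h}(\kappa)=(-1)^d\,\frac{\kappa}{\kappa+t}\prod_{k=1}^d\frac{kh}{\kappa+t+kh}.
\]
This function is bounded by one and extends continuously to $K=[0,\bar\kappa]$. Its value at $\kappa=0$ is $(-1)^d\one\{t=0\}$.

\begin{lemma}[Linear recovery]\label{lem:linear}
There are finitely many admissible pairs $(t_k,h_k)$ and real numbers $b_k$ such that
\[
\sum_k|b_k|\le C\,\frac{\omega_d(\varepsilon)}{\varepsilon},
\qquad
\sup_{K}\Bigl|1-\sum_kb_k\psi_{t_k,h_k}\Bigr|\le C\omega_d(\varepsilon).
\]
\end{lemma}

\begin{proof}
For a signed measure $\eta$ on $K$, let $[\eta]=\sup_{t,h}|\int\psi_{t,h}\,d\eta|$. Suppose $\|\eta\|\le1$ and $[\eta]\le\varepsilon$. Taking $t=0$ and $h\downarrow0$ shows that $|\eta(\{0\})|\le\varepsilon$. The restriction $\eta'$ of $\eta$ to $(0,\bar\kappa]$ therefore has $|\Delta_h^dg_{\eta'}(t)|\le2\varepsilon$ for all admissible pairs. Whitney's theorem and Lemma~\ref{lem:modulus} give $|\eta(K)|\le C_1\omega_d(\varepsilon)$ for a constant $C_1$.

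Let $M=2C_1\omega_d(\varepsilon)$. Consider the continuous functions on $K$ of the form $\sum b_k\psi_{t_k,h_k}+f$, with $\sum|b_k|\le M/\varepsilon$ and $\sup|f|<M$. They form an open convex set. If the constant function $1$ were outside it, the Hahn--Banach theorem would give a nonzero signed measure $\eta$ with
\[
\eta(K)\ge M\bigl(\|\eta\|+[\eta]/\varepsilon\bigr).
\]
Normalizing the parenthesis to one contradicts the previous paragraph.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Constants now depend only on $\F$ and $a$. The condition $\alpha\ge a$ is equivalent to $\kappa\le\bar\kappa$.

\medskip
\noindent\emph{Step 1: Upper bound.}
By the definition of $D$, the distribution of $(S,x_0)$ is a fixed linear function of the numbers
\[
\theta_{x,A}=\Pr(x_0=x,\ A\subseteq S),\qquad x\in Y,\quad A\subseteq Y\setminus\{x\},\quad |A|\le D .
\]
Divide the sample evenly among these numbers. For $A=\emptyset$, the exposure $\delta_z$ estimates $\theta_{x,A}$ with error $O(n^{-1/2})$.

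Now let $|A|=d\ge1$ and $\varepsilon=n^{-1/2}$. In an AWLM population,
\[
g_{x,A}(t)=\E\Bigl[\one\{x_0=x,\ A\subseteq S\}\,\frac{\kappa}{\kappa+t}\Bigr].
\]
By Lemma~\ref{lem:linear}, $\sum_kb_k\Delta^d_{h_k}g_{x,A}(t_k)$ is within $C\omega_d(\varepsilon)$ of $\theta_{x,A}$. By Lemma~\ref{lem:isolate}, this sum equals $\sum_l\beta_lP(x;q_l)$ for finitely many known exposures $q_l$ and known weights $\beta_l$, with $\beta=\sum_l|\beta_l|\le C\omega_d(\varepsilon)/\varepsilon$.

Show exposure $q_l$ with probability $|\beta_l|/\beta$. Record $\beta\operatorname{sign}(\beta_l)$ if $x$ is chosen, and zero otherwise. The sample mean is unbiased for $\sum_l\beta_lP(x;q_l)$, and its standard deviation is at most $C\beta/\sqrt n\le C\omega_d(\varepsilon)$. Since $d\le D$, the total expected error is at most $C(\log n)^{D-1}n^{-\gamma}$.

\medskip
\noindent\emph{Step 2: Lower bound.}
Take $x$ and $(c_S)$ from Lemma~\ref{lem:invisible}. Take the pair $(\eta,Q)$ from the lower bound in Lemma~\ref{lem:modulus}, with $d=D$. Let $\zeta$ be the signed measure on types that has $p_0=\delta_x$ and gives weight $c_S\,d\eta(\kappa)$ to $(S,\kappa)$. It has total mass zero and $\|\zeta\|\le1$.

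Let $\mu_0$ draw $S$ uniformly from $\F$, with $\alpha=a$ and $p_0$ uniform on $S$. With $\zeta_\pm$ the positive and negative parts of $\zeta$, define
\[
\mu_\pm=\zeta_\pm+\bigl(1-\tfrac12\|\zeta\|\bigr)\mu_0\ \in\ \mathcal M(\F,a).
\]
The two menu distributions are at $\ell^1$ distance $|g_\eta(0)|\ge c\,\omega_D(\varepsilon)$. On the other hand,
\[
P_{\mu_+}-P_{\mu_-}=\sum_{S\in\F_x}c_S\,\Gamma_{S,x}[g_\eta],
\]
which is at most $3\varepsilon$ in absolute value at every exposure, by Lemma~\ref{lem:invisible}.

Under either population and at any exposure, each good in $\bigcup\F$ is chosen with probability at least $(1-a)/(2m|\F|)$. No other good is chosen. So the Kullback--Leibler divergence for one choice is at most $C\varepsilon^2$, whatever the exposure. By the chain rule, the divergence for the whole experiment is at most $Cn\varepsilon^2$ under any adaptive design.

Take $\varepsilon=c_0n^{-1/2}$, with $c_0$ small enough that this divergence is at most $1/2$. By Pinsker's inequality, the two laws of the data are within total variation distance $1/2$. Le Cam's two-point bound then gives
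\[
\mathcal R_n\ge\tfrac14|g_\eta(0)|\ge c\,(\log n)^{D-1}n^{-\gamma}.
\]
This completes the proof. \qed

\end{document}
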